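# AN ELEMENTARY PROOF OF THE RECOVERY BOUND FOR GRAPH SPECTRAL COMPRESSED SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a fixed signal on a graph with $N$ nodes is read at $M$ uniformly chosen nodes and fitted by least squares with the first $\gamma$ Laplacian eigenvectors. Zhu and Rabbat bounded the error of this estimate under two assumptions: the $k$-term linear approximation error is at most $Sk^{-s}$, and the $j$th block of $\gamma$ eigenvectors has entries of magnitude at most $Cj^{s-1}/\sqrt N$. We give a short, self-contained proof of their theorem. If $M\ge 4C^2\gamma\ln(\gamma/\delta)$, then with probability at least $1-\delta$ the error exceeds the $\gamma$-term approximation error by at most $2^{s+2}S\gamma^{-s}$. This also removes a logarithmic factor from the original bound. The proof expands one matrix exponential as a power series and invokes no concentration theorem.

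***Index Terms*—** Graph Fourier transform, compressed sensing, least squares, random sampling.

## 1. INTRODUCTION

A sensor network saves energy when most of its nodes stay asleep. *Graph Spectral Compressed Sensing* (GSCS), introduced by Zhu and Rabbat [1], wakes a random subset of the nodes and interpolates their readings with the low-frequency eigenvectors of a graph Laplacian. Theorem 2.1 of [1] guarantees that on the order of $\gamma\ln(\gamma/\delta)$ readings suffice to recover a linearly compressible signal, even if the coherence of the eigenvectors grows with frequency at a controlled rate. The proof is deferred to a technical report, which we have not seen. According to [1], it draws on model-based compressed sensing [2] and on the incoherent sampling theory of Candès and Romberg [3].

The shortest earlier route that we know comes from least-squares approximation; see Cohen, Davenport and Leviatan [4], the survey [5, Sec. 5], and, for graphs, Puy et al. [6]. One bounds the smallest singular value of the sampled basis by the matrix Chernoff inequality, bounds the sampled residual by a scalar tail inequality, and takes a union bound. Most of the difficulty lies in the matrix Chernoff inequality, whose standard proofs need the Golden–Thompson inequality [7] or Lieb's concavity theorem [8]. Other approaches to matrix concentration use exchangeable pairs [9], or symmetrization and a Khintchine-type inequality [10]. These also rest on specialized trace inequalities.

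The argument here makes two simplifications. First, it needs none of that machinery. The random matrices in GSCS have mean proportional to the identity, so a factor that occurs only once in a product averages to a scalar, wherever it stands. After a shift by the identity, every other factor can be bounded by its norm. The multinomial theorem then finishes the calculation.

Second, the residual is placed inside the same matrices. One estimate therefore compares the smallest singular value directly with the sampled residual, and no second tail bound or union bound is required.

Several ingredients are borrowed. The trace exponential is the device of Ahlswede and Winter [7]. The passage to independent samples is Hoeffding's [11], and was applied to matrices by Gross and Nesme [12]. Averaging out indices that occur once is a staple of the moment method, and averaging the contractions $I-aa^T$ underlies the randomized Kaczmarz method [13]. Dyadic splitting of the residual is also standard; see, e.g., [14]. We have not found the proof of Lemma 3.1 below in the literature.

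Section 2 states the theorem and corrects three slips in its printed formulation. Section 3 contains the whole proof. Section 4 returns to sensor networks, and Section 5 concludes.

## 2. RECOVERY FROM RANDOMLY CHOSEN NODES

### 2.1. Compressible Signals and Coherence

Let $V$ be the set of $N$ nodes, and let $U=[u_1,\dots,u_N]$ be an orthonormal eigenbasis of the graph Laplacian, ordered by increasing eigenvalue. Only orthonormality will be used. For a signal $x=U\theta$, write $x_k=\sum_{i\le k}\theta_iu_i$ for its $k$-term linear approximation, $x(v)$ for its value at node $v$, and $x|_\Omega$ for its restriction to $\Omega\subseteq V$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

**Definition 1.** Let $s,S>0$. A signal $x$ is *$s$-linearly compressible with constant $S$* if $\|x-x_k\|\le Sk^{-s}$ for $1\le k\le N$.

**Definition 2.** The *coherence* of a set $T$ of columns is
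$$\mu(T)=\sqrt N\max_{i\in T,\ v\in V}|u_i(v)|.$$

Fix an integer $1\le\gamma\le N$ and partition the columns into the blocks
$$T_j=\{(j-1)\gamma+1,\dots,\min(j\gamma,N)\},\qquad 1\le j\le\lceil N/\gamma\rceil .$$

### 2.2. The Oracle Estimator and Its Error

Let $\Omega$ be a uniformly random subset of $V$ of size $M\le N$. Let $U_\gamma=[u_1,\dots,u_\gamma]$, and let $\Phi_\gamma$ consist of the rows of $U_\gamma$ indexed by $\Omega$. From the readings $y=x|_\Omega$, the *oracle estimator* returns $\hat x=U_\gamma\Phi_\gamma^\dagger y$, where $\dagger$ denotes the Moore–Penrose pseudoinverse.

**Theorem 2.1.** *Fix an $s$-linearly compressible signal $x$ with constant $S$, and let $0<\delta<1$. Suppose that $\mu(T_j)\le Cj^{s-1}$ for all $j$, and that*
$$M\ge 4C^2\gamma\ln(\gamma/\delta).$$
*Then, with probability at least $1-\delta$, the matrix $\Phi_\gamma$ has full column rank and*
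$$\|x-x_\gamma\|\le\|x-\hat x\|\le\|x-x_\gamma\|+2^{s+2}S\gamma^{-s}.\tag{1}$$

The conclusion in [1], also stated for a given signal, is
$$\frac{\|x-x_\gamma\|}{\sqrt2}\le\|x-\hat x\|\le\|x-x_\gamma\|+\frac{C_s\sqrt{1+\epsilon_\gamma}}{\sqrt{1-\delta_\gamma}}\,S\gamma^{-s}\ln\Big\lceil\frac N\gamma\Big\rceil,\tag{2}$$
with $C_s$, $\epsilon_\gamma$ and $\delta_\gamma$ left unspecified. The notation follows [2], where the last two are amplification and isometry constants. Theorem 2.1 gives (2) with $C_s=2^{s+2}/\ln2$, for *every* $\epsilon_\gamma\ge0$ and $0\le\delta_\gamma<1$. Indeed, $\ln\lceil N/\gamma\rceil\ge\ln 2$ when $\gamma<N$, while for $\gamma=N$ full rank gives $\hat x=x$.

Our definitions differ from the printed ones in three places. In each case the literal reading would make (2) false.

- **Normalization.** The factor $\sqrt N$ is missing from the coherence in [1], although the discussion there treats entries of order $1/\sqrt N$ as the bounded case. Without it, $U=I$ and $x=u_1$ satisfy the hypotheses with $s=C=\gamma=1$ and arbitrarily small $S$, yet $\hat x=0$ with probability $1-M/N$. For unnormalized coherence, Theorem 2.1 applies with $C\sqrt N$ in place of $C$.
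- **Blocks.** The printed $T_j$ ends at $j\gamma-1$. For $\gamma=1$ all blocks would be empty, and the same example would apply.
- **Approximation error.** Definition 1 of [1] bounds the *squared* error by $Sk^{-s}$, whereas Section 3.3 of [1] uses the unsquared error, as we do. With the square, replacing $(x,S)$ by $(\lambda x,\lambda^2S)$ and letting $\lambda\to0$ in (2) would force $\hat x=x_\gamma$. This fails already for $\gamma=1$ on a cycle, where $\hat x$ is a sample mean and $x_\gamma$ is the true mean.

## 3. PROOF OF THE RECOVERY BOUND

### 3.1. A Sampling Lemma

We write $\mathbb E_v$ for the average over $v\in V$.

**Lemma 3.1.** *For each $v\in V$, let $a_v\in\mathbb R^\gamma$ and $\rho_v\in[0,1]$. Suppose that*
$$\|a_v\|\le1,\qquad \mathbb E_v\,a_va_v^T=pI,\qquad \mathbb E_v\,\rho_v\le p/16 .$$
*Then, with probability at least $1-\gamma e^{-pM/4}$,*
$$\sum_{v\in\Omega}\langle a_v,z\rangle^2>\sum_{v\in\Omega}\rho_v\quad\text{for every unit vector }z\in\mathbb R^\gamma.\tag{3}$$

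*Proof.* Put $b_v=1+\rho_v$ and $B_v=b_vI-a_va_v^T$. The eigenvalues of $B_v$ lie in $[0,b_v]$. Hence
$$\|B_v\|\le b_v,\qquad \mathbb E_vB_v=qI,\qquad q=\mathbb E_vb_v-p\ge0 .$$
Statement (3) fails exactly when $\sum_{v\in\Omega}z^TB_vz\ge M$ for some unit vector $z$.

*Independent samples.* Draw $v_1,\dots,v_M$ independently and uniformly from $V$, and choose $\Omega$ uniformly among the $M$-element sets that contain them all. This construction is invariant under permutations of $V$. So $\Omega$ is uniform and, given $\Omega$, each $v_i$ is uniform on $\Omega$. Thus $H=B_{v_1}+\dots+B_{v_M}$ satisfies $\mathbb E[H\mid\Omega]=\sum_{v\in\Omega}B_v$. If (3) fails for $\Omega$ at the vector $z$, then Jensen's inequality gives
$$\mathbb E[\operatorname{tr}e^H\mid\Omega]\ge\mathbb E[e^{z^THz}\mid\Omega]\ge e^M .$$
Consequently,
$$\Pr[(3)\text{ fails}]\le e^{-M}\,\mathbb E\operatorname{tr}e^H.\tag{4}$$

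*Expansion.* The power $H^n$ is a sum of $M^n$ ordered products of $B_{v_1},\dots,B_{v_M}$. Consider one such product $P$, in which the index $i$ occurs $n_i$ times. If $n_i=1$, averaging over $v_i$ replaces the factor $B_{v_i}$ by $qI$. Do this for all such $i$, and then bound the trace by $\gamma$ times the product of the norms of the factors. By independence,
$$\mathbb E\operatorname{tr}P\le\gamma\prod_{i=1}^Mm_{n_i},\qquad\text{where } m_1=q\ \text{ and }\ m_k=\mathbb E_vb_v^k\ \text{ for }k\ne1 .$$
There are $n!/(n_1!\cdots n_M!)$ products with given multiplicities. Summing $e^H=\sum_nH^n/n!$ term by term, we obtain
$$\mathbb E\operatorname{tr}e^H\le\gamma\sum_{n_1,\dots,n_M\ge0}\ \prod_{i=1}^M\frac{m_{n_i}}{n_i!}=\gamma\Big(\sum_{k\ge0}\frac{m_k}{k!}\Big)^M=\gamma\big(\mathbb E_ve^{b_v}-p\big)^M.\tag{5}$$

By (4) and (5), the failure probability is at most $\gamma(\mathbb E_ve^{\rho_v}-p/e)^M$. Since $e^\rho\le1+(e-1)\rho$ on $[0,1]$,
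$$\mathbb E_ve^{\rho_v}-\frac pe\le1-\Big(\frac1e-\frac{e-1}{16}\Big)p\le1-\frac p4\le e^{-p/4}.\qquad\blacksquare$$

### 3.2. Proof of Theorem 2.1

Set $r=x-x_\gamma$, $K=C^2\gamma$ and $\Delta=2^{s+2}S\gamma^{-s}$. Definition 1 gives $\|r\|\le\Delta/4$.

We first bound $r$ at each node. For $l\ge0$, consider the indices $i\le N$ with $2^l\gamma<i\le2^{l+1}\gamma$. There are at most $2^l\gamma$ of them, and their coefficients $\theta_i$ have Euclidean norm at most $S(2^l\gamma)^{-s}$. Each lies in a block $T_j$ with $2^l<j\le2^{l+1}$, so
$$\sqrt N|u_i(v)|\le Cj^s/j\le C2^{(l+1)s-l}.$$
Applying the Cauchy–Schwarz inequality to each group of indices,
$$\sqrt N|r(v)|\le\sum_{l\ge0}\sqrt{2^l\gamma}\cdot C2^{(l+1)s-l}\cdot S(2^l\gamma)^{-s}=\frac{\sqrt K\Delta}{4}\sum_{l\ge0}2^{-l/2}\le\sqrt K\Delta.\tag{6}$$

Now apply Lemma 3.1 with
$$a_v=\sqrt{\frac NK}\,\big(u_1(v),\dots,u_\gamma(v)\big)^T,\qquad\rho_v=\frac{N\,r(v)^2}{K\Delta^2},\qquad p=\frac1K .$$
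Here $\|a_v\|\le1$ because $\mu(T_1)\le C$, and $\mathbb E_va_va_v^T=pI$ by orthonormality. Moreover, $\rho_v\le1$ by (6), and $\mathbb E_v\rho_v=p\|r\|^2/\Delta^2\le p/16$. So (3) holds with probability at least $1-\gamma e^{-M/(4K)}\ge1-\delta$.

With these choices, (3) says that the smallest singular value of $\Phi_\gamma$ satisfies
$$\sigma:=\min_{\|z\|=1}\|\Phi_\gamma z\|>\frac{\|r|_\Omega\|}{\Delta}.$$
In particular, $\Phi_\gamma$ has full column rank. Since $y=\Phi_\gamma(\theta_1,\dots,\theta_\gamma)^T+r|_\Omega$, it follows that
$$\|\hat x-x_\gamma\|=\|\Phi_\gamma^\dagger\,r|_\Omega\|\le\frac{\|r|_\Omega\|}{\sigma}<\Delta .$$
Finally, $r$ is orthogonal to $\hat x-x_\gamma$, so $\|x-\hat x\|^2=\|r\|^2+\|\hat x-x_\gamma\|^2$. This gives both inequalities in (1). $\blacksquare$

## 4. CONSEQUENCES FOR WIRELESS SENSOR NETWORKS

Under the hypotheses of Theorem 2.1, waking $\lceil4C^2\gamma\ln(\gamma/\delta)\rceil$ nodes gives distortion at most $(1+2^{s+2})S\gamma^{-s}$ with probability at least $1-\delta$. For given $C$, $S$ and $s$, neither quantity depends on the size of the network. The distortion bound in [1, Sec. 3.3] has an additional factor $\ln N$. This gain comes from the dyadic estimate (6), which could equally be combined with the matrix Chernoff route.

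As in [1], the guarantee concerns a signal fixed before the nodes are drawn. That is what both algorithms of [1] require. For spatially correlated signals, the basis is determined by the sensor locations. For temporally correlated signals, it is built from earlier estimates. If the new subset is drawn independently of the past and of the current signal, the theorem applies conditionally in each round where the compressibility and coherence hypotheses hold.

## 5. CONCLUSION

We have proved the GSCS recovery theorem, in the corrected formulation of Section 2, with explicit constants and without the factor $\ln\lceil N/\gamma\rceil$. Beyond basic linear algebra, the proof uses Jensen's inequality, the Cauchy–Schwarz inequality and the multinomial theorem. It is short because least squares needs only a lower bound on the smallest singular value, and because the matrices being sampled have scalar mean. For this purpose, the power series bound (5) can replace the general theory of matrix concentration.

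## 6. REFERENCES

[1] X. Zhu and M. Rabbat, "Graph spectral compressed sensing for sensor networks," in *Proc. IEEE ICASSP*, 2012.

[2] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Transactions on Information Theory*, vol. 56, no. 4, pp. 1982–2001, 2010.

[3] E. Candès and J. Romberg, "Sparsity and incoherence in compressive sampling," *Inverse Problems*, vol. 23, p. 969, 2007.

[4] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Foundations of Computational Mathematics*, vol. 13, 2013. arXiv:1111.4422.

[5] B. Adcock, "Optimal sampling for least-squares approximation," arXiv:2409.02342, 2024.

[6] G. Puy, N. Tremblay, R. Gribonval, and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Applied and Computational Harmonic Analysis*, vol. 44, 2018. arXiv:1511.05118.

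[7] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Transactions on Information Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[8] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012. arXiv:1004.4389.

[9] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Annals of Probability*, vol. 42, 2014. arXiv:1201.6002.

[10] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," arXiv:1506.04711, 2015.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, no. 301, pp. 13–30, 1963.

[12] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.

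[13] T. Strohmer and R. Vershynin, "A randomized Kaczmarz algorithm with exponential convergence," *Journal of Fourier Analysis and Applications*, vol. 15, 2009.

[14] D. Krieg and M. Ullrich, "Function values are enough for $L_2$-approximation," *Foundations of Computational Mathematics*, vol. 21, 2021.
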